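# Symmetry Fills the Gaps: On Learnability Under Imputation Without Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation is the usual way of training a model on incomplete data. The existing general theory shows that it preserves learnability when the imputed values approach the true ones, but missing values can rarely be recovered that well. We show that, for Lipschitz losses, this requirement can be replaced by a property that most model classes have: closure under permutations of the features. For entries missing independently and completely at random, and for arbitrary bounded data, we prove three results: 1) every such class that is learnable from $k$ complete instances is learnable from $\exp(\exp(O(k)))$ incomplete ones, in every dimension and at every missing rate below one, and imputation also preserves uniform convergence; 2) the doubly exponential cost is unavoidable; 3) for bounded features in sufficiently high dimension the cost becomes linear, and is attained by one hot-deck mechanism that knows neither the class nor the loss. Thus, for symmetric Lipschitz problems, dimension-free learnability is the same with and without missing data.

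**Keywords:** Imputation · Missing Data · Learnability · Symmetry · Statistical Learning Theory

## 1 Introduction

Incomplete records are common, and in high dimension they are the rule. If each of $d$ features is observed with probability $q$, only a fraction $q^d$ of the records is complete. Practitioners therefore impute the missing values and then train a model as if nothing had been missing. The basic theoretical question is which model classes remain learnable in this way, without paying the factor $q^{-d}$.

Campagner [9] posed the question of learnability under imputation for general model classes. He characterized it, under uniform convergence, through *noise risk stability*, and showed that this condition holds for losses that are Lipschitz in the instance. His general bounds contain the distance between the imputed and the true instances, and vanish only if that distance does. Usually it cannot: if $x$ is uniform on $\{\pm d^{-1/2}\}^d$, every imputation mechanism has mean squared error at least $1-q$, at every sample size. For noise that does not vanish, the guarantees in [9] are limited to strongly regularized linear-in-parameter models.

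Other work has followed three directions. Learning under partial observability [18] treats logical concept classes. The statistical literature proves asymptotic consistency of impute-then-regress procedures [14, 16], and studies imputations that reproduce the data distribution or its observable marginals [4, 20]. Finite-sample guarantees for prediction have mainly been obtained for linear models [2, 3, 8]. Most recently, Choudhury et al. [11] gave minimax rates for well-specified logistic regression, and Kou, Wang and Meka [15] showed that halfspaces with margin $\gamma$ require $\exp(\Theta_q(\min\{d,\gamma^{-1/2}\}))$ incomplete instances. These last two results rely on a polynomial or exponential surrogate loss that can be debiased explicitly. They do not apply to a class about which one only knows that it is learnable.

In this paper we give a transfer theorem for such classes. Call a class *symmetric* if relabeling the features maps it to itself; the individual models need not be symmetric. We make three contributions. First, we show that a symmetric Lipschitz problem that is learnable from complete data is learnable from incomplete data, with a sample size that does not depend on the dimension. Second, we determine the worst-case cost, which is doubly exponential. Finally, we show that in very high dimension a simple hot-deck mechanism reduces the cost to a constant multiple of $1/q$, for all symmetric classes with uniform convergence at once.

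## 2 Background and Mathematical Notation

Fix $1\le s<\infty$. The instance space $X$ is a closed subset of the unit ball of $(\mathbb R^d,\|\cdot\|_s)$. By rescaling, this includes subsets of $[0,1]^d$ with the *normalized norm* $(d^{-1}\sum_j|x_j|^s)^{1/s}$. The target space $Y$ is a compact metric space, $\mathcal H$ is a set of models, and $l:X\times Y\times\mathcal H\to[0,1]$ is a loss. We assume that the functions $l(\cdot,\cdot,h)$ are equicontinuous. This is automatic below when $Y$ is finite, and no bound depends on the modulus of continuity in $y$.

For a distribution $\mathcal D$ on $X\times Y$, let $R_{\mathcal D}(h)$ be the true risk and $\mathrm{opt}(\mathcal D)=\inf_hR_{\mathcal D}(h)$. The empirical risk on a sample $S$ is $\hat R_S(h)$. For functions on $\mathcal H$, $\|\cdot\|_\infty$ is the supremum norm. Algorithms may be randomized. Throughout, $\epsilon\in(0,1)$ and $L\ge1$.

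**Definition 1.** *A problem is* symmetric *if $X$ is invariant under permutations of the coordinates and, for each $h\in\mathcal H$ and each permutation $\pi$, some $h'\in\mathcal H$ satisfies $l(x,y,h')=l(\pi x,y,h)$ for all $x,y$. It is* $L$-Lipschitz *if $|l(x,y,h)-l(x',y,h)|\le L\|x-x'\|_s$ for all $x,x',y,h$.*

**Definition 2.** *A problem is* $(k,\epsilon)$-learnable *if some algorithm $A$ with values in $\mathcal H$ satisfies $\mathbb E_{S\sim\mathcal D^k}R_{\mathcal D}(A(S))\le \mathrm{opt}(\mathcal D)+\epsilon$ for every $\mathcal D$. It has* $(k,\epsilon)$-uniform convergence *if $\mathbb E_{S\sim\mathcal D^k}\|\hat R_S-R_{\mathcal D}\|_\infty\le\epsilon$ for every $\mathcal D$.*

Both properties persist when $k$ increases. The second implies $(k,2\epsilon)$-learnability by empirical risk minimization (ERM).

A *missingness mechanism of rate $q>0$* reveals entry $j$ of each instance with probability $q_j\ge q$, independently of everything else. Targets are always observed. The learner knows $q$ but not the $q_j$. The mechanism is *uniform* if all $q_j$ equal $q$. An *imputation mechanism* maps the incomplete version of $S\sim\mathcal D^m$ to a sample $T\in(X\times Y)^m$ that agrees with everything observed. As in [9], risks refer to complete test instances unless we say otherwise.

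## 3 Learnable Symmetric Classes are Learnable with Missing Data

The following is our main result. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a symmetric $L$-Lipschitz problem in any dimension, and let*
$$m\ge\exp\exp\Big(C\,\frac{sk}{\epsilon}\log\frac{2L}{\epsilon}+C\log\frac1q\Big).$$

*(a) If the problem is $(k,\epsilon)$-learnable, then some algorithm, given $m$ incomplete instances, returns $h\in\mathcal H$ with $\mathbb E R_{\mathcal D}(h)\le\mathrm{opt}(\mathcal D)+4\epsilon$.*

*(b) If the problem has $(k,\epsilon)$-uniform convergence, then some imputation mechanism satisfies*
$$\mathbb E\sup_{h\in\mathcal H}|\hat R_T(h)-R_{\mathcal D}(h)|\le12\epsilon .$$

*Both statements hold for every $\mathcal D$ and every missingness mechanism of rate $q$.*

For a family of problems, call a guarantee *dimension-free* if, for each accuracy, one sample size serves the whole family. Since missing entries can be simulated from complete data, we obtain a characterization.

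**Corollary 1.** *For a family of symmetric $L$-Lipschitz problems, the following are equivalent: 1) dimension-free learnability from complete data; 2) dimension-free learnability from incomplete data at some rate $q\in(0,1)$; 3) the same at every rate $q\in(0,1)$.*

Theorem 1(b) covers, with bounded Lipschitz losses, norm-bounded linear predictors, Gaussian kernel methods, neural networks with bounded Frobenius norms [13], and clustering with a fixed number of centers [5]. It uses nothing about their form.

The reason is that an imputed matrix need not be close to the true one. It suffices that, on a few random rows, it be close to *a column permutation* of the true one. The minimal empirical risk of a symmetric class is the same on both matrices, and for a learnable class a few rows determine the optimal risk. Matching a matrix up to a column permutation only requires the histogram of its columns. Small entries matter only when they are numerous, and then their histogram can be estimated. Large entries are few, and their absence can be corrected exactly in expectation.

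We make three further comments. First, after the imputation in (b), *every* algorithm $A$ satisfies $\mathbb E|\hat R_S(A(T))-\hat R_T(A(T))|\le13\epsilon$. This is the quantity controlled by noise risk stability in [9], but the bound no longer contains the imputation noise.

Second, part (a) does not assume uniform convergence, which can fail for learnable problems [24].

Finally, the closest idea that we know of comes from property testing. Graph parameters that can be estimated from samples are continuous in the cut distance [7]. Chakraborty et al. [10] develop a related regularity method for permutation-invariant properties of distributions on the Boolean cube. Lemma 2 below is a counting lemma in that spirit, for vectors whose entries range over arbitrarily many scales.

## 4 The Cost of Missing Data is Doubly Exponential

For halfspaces with a margin, the cost of missing data is singly exponential [15]. One may therefore suspect that the second exponential in Theorem 1 comes from the proof. The next result shows that it is necessary, however small the missing rate.

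**Theorem 2.** *For every $q\in(0,1)$ there is $L$ such that, for every $\epsilon$, there is $c>0$ with the following property. For all large $k$ there is a class of predictors $\{0,1\}^d\to[0,1]$, with $d=\lfloor\exp(2ck/\log k)\rfloor$, such that for $Y=\{0,1\}$ and the absolute loss:*

*(a) the problem is symmetric, is $L$-Lipschitz for the normalized norm, and has $(k,\epsilon)$-uniform convergence;*

*(b) under the uniform mechanism of rate $q$, every algorithm using at most $\exp\exp(ck/\log k)$ instances has expected excess risk at least $1/3$ for some $\mathcal D$, even if it may return predictors outside the class.*

Fix $q$, a sufficiently large $L$ and a sufficiently small $\epsilon$. By Theorems 1 and 2, the worst-case sample size $m$ satisfies
$$\Omega(k/\log k)\le\log\log m\le O(k).$$
The structural assumptions of Theorem 1 cannot be dropped either.

**Proposition 1.** *Fix $q\in(0,1)$. There are problems with only two models that require $e^{\Omega(d)}$ incomplete instances for expected excess risk below $1/3$, and that are: 1) Lipschitz with a constant independent of $d$, but not symmetric; or 2) symmetric and $1$-Lipschitz on the unit ball for $s=\infty$.*

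Some restriction on the missingness mechanism is also needed, for a classical reason. A bit with mean $1/3$ whose zeros are hidden half of the time looks exactly like a bit with mean $2/3$ whose ones are hidden half of the time.

## 5 Hot-Deck Imputation in High Dimension

The mechanism in Theorem 1 depends on the class and is not computationally efficient. For bounded features in high dimension, both drawbacks disappear. Classical hot-deck imputation [1] copies a value from a similar instance. Ours copies it from a similar *feature of the same instance*, in the spirit of item-based collaborative filtering [22].

**Definition 3.** *The* feature hot deck *with parameters $b,n_0$ divides $[0,1]$ into $b$ equal bins, draws $n$ uniformly from $\{0,\dots,n_0-1\}$, and calls the first $n$ instances* anchors. *Two features are in the same* group *if, in each anchor, they are both missing or both observed in the same bin. Each missing entry of an instance is filled, independently, with a uniformly random observed entry of that instance from the same group. If there is none, a fixed admissible value is used.*

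**Theorem 3.** *For all $\epsilon,L,s$ there is $C$ with the following property. Let $X=\Sigma^d$, with $\Sigma\subseteq[0,1]$ and the normalized norm, and consider the uniform mechanism of rate $q$. Suppose that*
$$m\ge Ck/q\qquad\text{and}\qquad d\ge\exp(Ck/q).$$
*Then one feature hot deck, with parameters depending only on $k,q,\epsilon,L,s$, satisfies*
$$\mathbb E\|\hat R_T-R_{\mathcal D}\|_\infty\le4\epsilon\qquad\text{and}\qquad\mathbb E\|R_{\mathcal D'}-R_{\mathcal D}\|_\infty\le3\epsilon$$
*for every $\mathcal D$ and every symmetric $L$-Lipschitz problem with $(k,\epsilon)$-uniform convergence. Here $\mathcal D'$ is the law, given the anchors, of a fresh labeled instance after masking and imputation.*

Thus a dataset can be imputed once, without looking at the targets, before the model class has been chosen. The second inequality shows that the test instances may be incomplete too.

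The requirement on $d$ is severe, but Theorem 2 shows that no method achieves such a guarantee at dimension $\exp(2ck/\log k)$. Hence, for bounded features, the worst-case cost of missing data is not monotone in the dimension. It is at most of order $q^{-d}$ for small $d$, reaches a double exponential in $k$ when $\log d$ is roughly $k$, and then falls to $O(1/q)$.

## 6 Conclusion

We showed that learning after imputation does not require accurate imputation. For symmetric Lipschitz problems, dimension-free learnability survives any missing rate below one, at a worst-case cost that is doubly exponential. Several questions remain open: closing the factor $\log k$ between Theorems 1 and 2, treating discontinuous losses and data that are only missing at random, and characterizing the classes for which the cost is polynomial, a question raised in [15].

## Appendix: Proofs

### A.1 A Consequence of Symmetry

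Suppose that the problem is symmetric and that $|l(x,y,h)-l(x',y,h)|\le\omega(\|x-x'\|_1)$, with $\omega$ concave and non-decreasing. For $r\times d$ matrices with rows $x_i$ and $x_i'$, define the pseudometric
$$\mathrm{dist}=\min_\pi\frac1r\sum_{i=1}^r\|x_i-\pi x'_i\|_1 .$$

A *coupling* is a law of $(x,t,y)\in X\times X\times Y$. Write $\mathcal D$ and $\mathcal D'$ for the laws of $(x,y)$ and $(t,y)$. Given $r$ independent copies, let $U_n$ have rows $t_1,\dots,t_n,x_{n+1},\dots,x_r$, and put $\xi_n=\mathbb E\,\mathrm{dist}(U_0,U_n)$.

**Lemma 1.** *(i) If the problem is $(k,\epsilon)$-learnable, then $|\mathrm{opt}(\mathcal D)-\mathrm{opt}(\mathcal D')|\le\epsilon+k/r+\omega(\xi_r)$.*

*(ii) If it has $(k,\epsilon)$-uniform convergence and $r\ge2k$ is even, then $\|R_{\mathcal D}-R_{\mathcal D'}\|_\infty\le2\epsilon+2\omega(\xi_{r/2})$.*

*Proof.* (i) Let $G(U)$ be the infimum of the empirical risk on the rows of $U$, with targets $y_1,\dots,y_r$. By symmetry, $G$ is invariant under column permutations. Hence $|G(U)-G(U')|\le\omega(\mathrm{dist}(U,U'))$.

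Clearly $\mathbb EG(U_0)\le\mathrm{opt}(\mathcal D)$. Conversely, run $A$ on $k$ rows drawn from $U_0$ with replacement, and test it on one more such row. The expected loss is at most $\mathbb EG(U_0)+\epsilon$. With probability at least $1-k/r$ the test index was not used in training, and then the expected loss is at least $\mathrm{opt}(\mathcal D)$. Therefore
$$\mathrm{opt}(\mathcal D)-\epsilon-k/r\le\mathbb EG(U_0)\le\mathrm{opt}(\mathcal D).$$
The same holds for $\mathcal D'$ and $U_r$, and Jensen's inequality gives (i).

(ii) Now let $G(U)$ be the supremum distance between the empirical risks on the two halves of $U$. Then $|G(U)-G(U')|\le2\omega(\mathrm{dist}(U,U'))$. Uniform convergence gives $\mathbb EG(U_0)\le2\epsilon$, and Jensen's inequality gives $\mathbb EG(U_{r/2})\ge\|R_{\mathcal D}-R_{\mathcal D'}\|_\infty$. ∎

### A.2 Proof of Theorem 1

Replace each coordinate $a$ by $a^*=\mathrm{sign}(a)|a|^s$. This commutes with permutations and with masking, and $|a-b|^s\le2^{s-1}|a^*-b^*|$. We may therefore assume that $X$ lies in the unit $\ell_1$ ball and that the loss has modulus $\omega(u)=2Lu^{1/s}$. Set
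$$\gamma=\epsilon/22,\qquad\eta=\tfrac17(\gamma/2L)^s,\qquad r=2\lceil k/\gamma\rceil .$$
Then $\omega(7\eta)=\gamma$ and $\eta\le\gamma\le1/4$.

**Step 1: a counting lemma.** Let $V=\{\pm(1+\eta)^{-n}:n\ge0\}$. Let $[x]$ round each nonzero entry of $x$ toward zero onto $V$, so that $\|x-[x]\|_1\le\eta$. For $a\in V$, let $u_a(x)\in\mathbb R^d$ be $\sqrt{|a|}$ times the indicator vector of $\{j:[x]_j=a\}$. Then $u(x)=(u_a(x))_a$ lies in the unit ball of the Hilbert space $\bigoplus_{a\in V}\mathbb R^d$. Unmarked norms are Hilbert norms.

For a random element $e$ of this space, define
$$\rho(e)=\sum_a\sqrt{|a|}\,|\langle e_a,\mathbf 1\rangle|,\qquad
\mathrm{disc}(e)=\mathbb E\rho(e)+\sup_{\|w\|\le1}\mathbb E\sum_a|\langle e_a,w_a\rangle| .$$
The discrepancy $\mathrm{disc}$ satisfies the triangle inequality, and it is a convex function of the law of $e$.

**Lemma 2.** *For every coupling and every $n\le r$,*
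$$\xi_n\le6\eta+C_r\,\mathrm{disc}(u(x)-u(t)),\qquad C_r=400(r/\eta)^{3/2}(7/\eta)^r .$$

*Proof.* We first round whole columns. Let $\mathrm{tr}$ round each entry toward zero to an integer. For nonzero $c\in\mathbb R^r$, let $\lambda$ be the smallest element of $2^{\mathbb Z}$ with $\|\mathrm{tr}(c/\lambda)\|_1\le r/\eta$. Call $\bar c=\lambda\,\mathrm{tr}(c/\lambda)$ the *type* of $c$, and put $\bar0=0$. The defining inequality, and its failure at $\lambda/2$, give
$$\frac{\eta\|c\|_1}{2r}\le\lambda<\frac{2\eta\|c\|_1}{r},\qquad\|c-\bar c\|_1\le2\eta\|c\|_1. \tag{1}$$

Put $\Lambda=4r/\eta$ and $N=4(7/\eta)^r$. We use two facts.

(F1) If $c,c'$ have disjoint supports and $\Lambda\|c'\|_1<\|c\|_1$, then $c+c'$ has the same type as $c$. Indeed, by (1), all entries of $c'$ have magnitude below $\lambda/2$.

(F2) For any $\beta>0$, at most $N$ types have $\ell_1$ norm in $(\beta/2,\beta]$. Indeed, such a type has $\|c\|_1\in(\beta/2,2\beta]$, which leaves at most four values of $\lambda$. For each of them, there are at most $(2e(1+1/\eta))^r\le(7/\eta)^r$ integer vectors of $\ell_1$ norm at most $r/\eta$.

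Let $\Theta(c)$ be the measure with mass $\|\bar c\|_1$ at $\bar c$. Let $\Theta(U)$ be the sum of $\Theta(c)$ over the columns of $[U]$. Given two matrices, match columns of equal type as far as possible, and match the others arbitrarily. Each matrix is within $3\eta$ of its twice-rounded version, so
$$\mathrm{dist}(U,U')\le6\eta+\|\Theta(U)-\Theta(U')\|_1/r .$$
It thus suffices to prove $\mathbb E\|\Theta(U_{n-1})-\Theta(U_n)\|_1\le C_r\,\mathrm{disc}(e)$, where $e=u(x_n)-u(t_n)$.

Condition on the other rows, which are independent of $e$. Let $c_j$ be column $j$ of $[U_n]$ with entry $n$ set to zero, so that $\sum_j\|c_j\|_1\le r$. Identify $a\in V$ with the column having $a$ in position $n$ and zeros elsewhere. With $\Delta_{j,a}=\Theta(c_j+a)-\Theta(c_j)-\Theta(a)$, we have
$$\Theta(U_{n-1})-\Theta(U_n)=\sum_{a,j}\frac{e_a(j)}{\sqrt{|a|}}\big(\Theta(a)+\Delta_{j,a}\big). \tag{2}$$
The terms $\Theta(a)$ contribute at most $\rho(e)$ to the norm of (2).

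If $|a|$ and $\|c_j\|_1$ differ by a factor above $\Lambda$, then by (F1) only the smaller one's term survives in $\Delta_{j,a}$. In all cases, therefore, $\Delta_{j,a}$ is supported on types $\theta$ with
$$\|\theta\|_1\le(1+\Lambda)\min\{|a|,\|c_j\|_1\},$$
and $|\Delta_{j,a}(\theta)|\le2\|\theta\|_1$.

For each $a$, list the nonzero types of norm at most $(1+\Lambda)|a|$ in order of non-increasing norm, as $\theta_{a,0},\theta_{a,1},\dots$. By (F2), $\|\theta_{a,i}\|_1\le(1+\Lambda)\beta_i|a|$, where $\beta_i=2^{-\lfloor i/N\rfloor}$. Put $w^i_a(j)=\Delta_{j,a}(\theta_{a,i})/\sqrt{|a|}$. The terms $\Delta_{j,a}$ contribute at most $\sum_i\sum_a|\langle e_a,w_a^i\rangle|$ to the norm of (2). Moreover,
$$\|w^i\|^2\le4(1+\Lambda)^2\sum_j\sum_a\frac{\min\{\beta_i|a|,\|c_j\|_1\}^2}{|a|}\le\frac{32(1+\Lambda)^2\beta_ir}{\eta}.$$
Here the sum over $a$ consists of four geometric series, each with ratio $1/(1+\eta)$ and largest term at most $\beta_i\|c_j\|_1$. Since $\sum_i\sqrt{\beta_i}\le3.5N$, we get $\sum_i\|w^i\|\le C_r$. Taking the expectation over $e$ proves the lemma. ∎

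**Step 2: unknown rates and large entries.** Let $\tau=(q\eta^r)^{C'}$, for a large absolute constant $C'$, and let $1/p=\lceil\log(1/\tau)/q\rceil$.

For each instance that we use, take the masks of $1/p-1$ additional fresh instances. Let $g_j$ be one plus the number of initial consecutive misses of feature $j$ in these masks. Keep entry $j$ of the instance, if it is observed, with probability $pg_j$. Since $\mathbb Eg_j=\sum_{0\le i<1/p}(1-q_j)^i$, entries are kept independently, with overall probabilities
$$p(1-b_j),\qquad b_j=(1-q_j)^{1/p}\le\tau.$$
Let $z$ be $[x]$ with all other entries set to zero.

Call an entry *large* if its magnitude exceeds $\tau$, and *small* otherwise. At most $1/\tau$ entries are large. We may regard $z$ as produced in two stages. First, an unobserved vector $v$ keeps large entries of $[x]$ with probability $1-b_j$, and small entries with probability $p(1-b_j)$. Then $z$ keeps each large entry of $v$ with probability $p$.

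The second stage can be inverted, as in lossy population recovery [12]. Let $\psi$ be a Hilbert-valued function, bounded in norm by $M$. Let $J(z)$ be the set of positions of large entries, and let $z^W$ be $z$ with the large entries outside $W$ set to zero. Define
$$\hat\psi(z,y)=\sum_{W\subseteq J(z)}p^{-|W|}(1-1/p)^{|J(z)\setminus W|}\,\psi(z^W,y).$$
If $\chi_j$ indicates survival in the second stage, the coefficient of $\psi(v^W,y)$ is $\prod_{j\in W}(\chi_j/p)\prod_{j\in J(v)\setminus W}(1-\chi_j/p)$. Its mean is one for $W=J(v)$, and zero otherwise. Hence
$$\mathbb E[\hat\psi(z,y)\mid v,y]=\psi(v,y),\qquad\|\hat\psi\|\le\Gamma M,\qquad\Gamma=(2/p)^{1/\tau}. \tag{3}$$

**Step 3: learning a coupling of small discrepancy.** We use an approachability argument in the style of Blackwell [6].

**Lemma 3.** *From $\lceil9\Gamma^2/(p^2\tau)\rceil$ copies of $z$ one can construct a randomized map $\kappa$, from vectors in the unit $\ell_1$ ball with entries in $V\cup\{0\}$ to $X$, such that with probability at least $1-\gamma$ the coupling $(x,\kappa(v),y)$ satisfies*
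$$\mathrm{disc}\big(u(x)-u(\kappa(v))\big)\le\eta/C_r. \tag{4}$$

*Proof.* Put $\Phi_a(e)=e_ae_a^{\top}/\|e_a\|$, with value zero when $e_a=0$. Let $\Phi(e)=(\rho(e),(\Phi_a(e))_a)$, viewed in the Hilbert sum of $\mathbb R$ and the matrix spaces with Frobenius norm. For a unit vector $w\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$(\mathbb E|\langle e_a,w\rangle|)^2\le\mathbb E\|e_a\|\cdot\|\mathbb E\Phi_a(e)\|.$$
Applying it twice more, to the sum over $a$, shows that whenever $\|e\|\le2/p$,
$$\mathrm{disc}(e)\le\|\mathbb E\Phi(e)\|+\sqrt{2\|\mathbb E\Phi(e)\|/p}. \tag{5}$$

Let $\hat u_a(v)$ equal $u_a(v)$ for large $a$, and $u_a(v)/p$ for small $a$. Put $e^*=\hat u(v)-u(x)$, and condition on $x$. The entries of $e^*_a$ are independent and vanish outside $\{j:[x]_j=a\}$. On that set they have mean $-b_j\sqrt{|a|}$. Their variance is at most $\sigma_a^2$, where $\sigma_a^2=\tau|a|$ for large $a$ and $\sigma_a^2=|a|/p$ for small $a$. Since $\sum_a\sigma_a^2\le8\tau/(\eta p)$, every fixed $w$ satisfies
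$$\mathbb E\sum_a|\langle e_a^*,w_a\rangle|\le\sum_a(\tau\|u_a(x)\|+\sigma_a)\|w_a\|\le\delta\|w\|,\qquad\delta=4\sqrt{\frac{\tau}{\eta p}}. \tag{6}$$
Taking $w=u(x)$ gives $\mathbb E\rho(e^*)\le\delta$. Thus $\mathrm{disc}(e^*)\le2\delta$, also after averaging over $x$.

Next, take $w$ in (6) to be a conditionally independent copy of $e^*$. We have $\|w\|\le1/p$ and $\langle\Phi_a(e^*),\Phi_a(w)\rangle\le|\langle e^*_a,w_a\rangle|$. It follows that
$$\|\mathbb E[\Phi(e^*)\mid x]\|\le\zeta:=\delta+\sqrt{\delta/p}. \tag{7}$$

For a vector $B$ in the Hilbert space containing $\Phi$, choose $\kappa_B(v)=t\in X$ to minimize $\langle\Phi(\hat u(v)-u(t)),B\rangle$ to within $\zeta\|B\|$. This is a choice among countably many values of $u(t)$. Let
$$F(B)=\mathbb E\,\Phi\big(\hat u(v)-u(\kappa_B(v))\big).$$
The true instance $t=x$ is always a candidate. Hence (7) implies $\langle F(B),B\rangle\le2\zeta\|B\|$.

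The vectors averaged in $F(B)$ have norm at most $3/p$. By (3), one fresh $z$ gives an unbiased estimate of $F(B)$ with norm at most $\sigma=3\Gamma/p$. Start from $B_0=0$, and obtain $B_i$ by adding such an estimate of $F(B_{i-1})$ to $B_{i-1}$. Then
$$\mathbb E\|B_i\|^2\le\mathbb E\|B_{i-1}\|^2+4\zeta\,\mathbb E\|B_{i-1}\|+\sigma^2 .$$
So $M_n=\max_{i\le n}(\mathbb E\|B_i\|^2)^{1/2}$ satisfies $M_n^2\le4\zeta nM_n+n\sigma^2$, which gives $M_n\le4\zeta n+\sigma\sqrt n$.

The martingale $B_n-\sum_{i<n}F(B_i)$ has second moment at most $n\sigma^2$. The stated sample size $n$ is at least $\sigma^2/\zeta^2$. Therefore $\mathbb E\|n^{-1}\sum_{i<n}F(B_i)\|\le6\zeta$, and this norm is at most $\zeta'=6\zeta/\gamma$ with probability at least $1-\gamma$.

Let $\kappa$ apply $\kappa_{B_i}$, with a fresh uniform $i\in\{0,\dots,n-1\}$ at each use. On the above event, (5) and the triangle inequality bound the left side of (4) by
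$$2\delta+\zeta'+\sqrt{2\zeta'/p}\le53\,\nu^{1/8},\qquad\nu=\frac{\tau}{\eta\gamma^4p^7},$$
provided that $\nu\le1$. Now $\nu=O(\sqrt\tau/(\eta^5q^7))$ and $C_r=\eta^{-O(r)}$. A sufficiently large $C'$ therefore gives (4). ∎

From now on, fix $\kappa$ satisfying (4), and let $\mathcal D'$ be the law of $(\kappa(v),y)$. By Lemma 2, $\omega(\xi_n)\le\gamma$ for all $n$.

**Step 4: access to $\mathcal D'$.** We cannot sample $\mathcal D'$, since $v$ is unobserved. We have two substitutes.

*Trials.* A trial takes $k$ fresh pairs $(z,y)$ and forms the sample of pairs $(\kappa(z),y)$. Given the underlying vectors $v$ and the targets, all $k$ equalities $z=v$ hold with probability at least $p^{k/\tau}$. Suppose a nonnegative error has mean at most $\epsilon$ on samples from $(\mathcal D')^k$. By Markov's inequality, it is at most $\epsilon+\gamma$ with probability at least $\gamma/2$. Hence, among
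$$N_1=\lceil(2/\gamma)\,p^{-k/\tau}\log(1/\gamma)\rceil$$
trials, at least one has error at most $\epsilon+\gamma$, except with probability $\gamma$.

*Validation.* Apply (3) to $\psi(v,y)=\mathbb E_\kappa\,l(\kappa(v),y,h)$. By Chebyshev's inequality, $\lceil N_1^2\Gamma^2/\gamma^3\rceil$ fresh pairs estimate $R_{\mathcal D'}$ to within $\gamma$ on any $N_1^2$ given models, except with probability $\gamma$.

The total number of instances used in Steps 2–4 has double logarithm $O(\log(1/\tau))$. This is the bound in the theorem.

**Step 5: part (a).** Run $A$ in each trial, and let $h_0$ be the output with the smallest validated risk. Then
$$R_{\mathcal D'}(h_0)\le\mathrm{opt}(\mathcal D')+\epsilon+3\gamma.$$
Without uniform convergence, $h_0$ need not be good for $\mathcal D$, so we convert it into a model that is.

Let $\mathcal K$ be the set of *all* couplings $Q$ with $\mathrm{disc}(u(x)-u(t))\le\eta/C_r$. This set is convex and does not depend on the data. By equicontinuity, there is a finite set $\mathcal H_0\subseteq\mathcal H$ whose loss functions form a $\gamma$-net in the supremum norm. By Lemmas 1(i) and 2, every $Q\in\mathcal K$ satisfies
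$$\min_{h\in\mathcal H_0}\mathbb E_Q[\,l(x,y,h)-l(t,y,h_0)\,]\le\epsilon+3\gamma .$$
These payoff vectors form a convex subset of $\mathbb R^{\mathcal H_0}$. By the minimax theorem, a single distribution $\mu$ on $\mathcal H_0$, depending on the data only through $h_0$, achieves the same bound against every $Q\in\mathcal K$.

Return $h\sim\mu$. Our coupling belongs to $\mathcal K$, so another use of Lemma 1(i) gives
$$\mathbb E_{h\sim\mu}R_{\mathcal D}(h)\le\mathrm{opt}(\mathcal D')+2\epsilon+6\gamma\le\mathrm{opt}(\mathcal D)+3\epsilon+8\gamma .$$
The three failure events add at most $3\gamma$, which proves (a).

**Step 6: part (b).** Trial $i$ gives an empirical risk function $\varphi_i:\mathcal H\to[0,1]$. One of these, say $\varphi_*$, is within $\epsilon+\gamma$ of $R_{\mathcal D'}$. We select among them by the minimum-distance method of Yatracos [26].

For each pair $i,i'$, choose a model at which $|\varphi_i-\varphi_{i'}|$ is within $\gamma$ of its supremum. Validate all these models. Let $\varphi$ be the candidate whose largest deviation from the validated risks is smallest. Both $\varphi_*$ and $\varphi$ have deviation at most $\epsilon+2\gamma$, so $\|\varphi-\varphi_*\|_\infty\le2\epsilon+5\gamma$. Using Lemma 1(ii), and adding the failure events, we obtain
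$$\mathbb E\|\varphi-R_{\mathcal D}\|_\infty\le5\epsilon+11\gamma.$$

Finally, let $T$ be a completion of the whole incomplete sample that minimizes $\|\hat R_T-\varphi\|_\infty$. It exists by compactness. The true sample $S$ is a completion, so
$$\mathbb E\|\hat R_T-R_{\mathcal D}\|_\infty\le\mathbb E\|\hat R_S-R_{\mathcal D}\|_\infty+2\,\mathbb E\|\varphi-R_{\mathcal D}\|_\infty\le11\epsilon+22\gamma=12\epsilon .\qquad∎$$

### A.3 Proof of Theorem 2 and Proposition 1

We use a random code whose rate exceeds the capacity of the erasure channel. As in wiretap coding [25], its erased words look uniform. The main work is to show that all its permuted copies together form a class of small complexity.

Let $g=(1-q)/4$, let $\delta\in(0,1/2)$ have binary entropy $g$, and put $\alpha=\epsilon/13$. Draw $N=\lfloor2^{(1-2g)d}\rfloor$ independent uniform words $c_1,\dots,c_N\in\{0,1\}^d$. Let $\Delta$ be the normalized Hamming distance, and define
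$$\phi(u)=\max\{0,1-u/\delta\},\qquad f(x)=\max_n\phi(\Delta(x,c_n)).$$
Let $\mathcal H$ consist of $f\circ\pi$ and $1-f\circ\pi$, for all permutations $\pi$. The problem is symmetric and $(1/\delta)$-Lipschitz. A ball of radius $\delta$ has relative volume at most $2^{-(1-g)d}$, and $N$ times this volume is at most $2^{-gd}$.

**Two properties of the code.** Put $b=\lceil8/(g\alpha)\rceil$ and $w=\lceil8\log_2d/(g\alpha)\rceil$. For large $d$, some code has both of the following properties.

(P1) A masked uniform codeword and a masked uniform word have laws within total variation distance $8e^{-g^2d}$.

(P2) There are no points $z_1,\dots,z_w$, permutations $\pi_1,\dots,\pi_b$ and set $E\subseteq[w]\times[b]$ with $|E|\ge\alpha wb/2$, such that the points $\pi_jz_a$, $(a,j)\in E$, lie within $\delta$ of codewords with pairwise distinct indices.

For (P1), a mask reveals more than $(q+g)d=(1-3g)d$ entries with probability at most $e^{-2g^2d}$. For any smaller mask, the expected distance is at most $\frac12\sqrt{2^{(1-3g)d}/N}$. So the expected distance is at most $2e^{-g^2d}$, and (P1) holds with probability at least $3/4$.

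For (P2), a union bound over points, permutations, $E$ and codeword indices gives failure probability at most
$$2^{dw}\,d^{db}\,2^{wb}\,2^{-g\alpha dwb/2}\le2^{-g\alpha dwb/8},$$
as soon as $d\ge8/(g\alpha)$.

**Part (b).** Under $\mathcal D_0$, the target $y$ is a fair bit, and $x$ is a uniform codeword if $y=1$ and a uniform word if $y=0$. Let $\mathcal D_1$ flip the target. The predictors $f$ and $1-f$ show that both optimal risks are at most $2^{-gd}$.

For every $[0,1]$-valued predictor, the risks under $\mathcal D_0$ and $\mathcal D_1$ sum to one. By (P1), an algorithm using $m$ instances therefore has expected risk at least $(1-8me^{-g^2d})/2$ on one of the two. If $m\le e^{g^2d}/48$ and $d$ is large, its excess risk is at least $1/3$. For the stated $d$ and large $k$, this covers all $m\le\exp\exp(ck/\log k)$.

**Part (a).** Fix any $x_1,\dots,x_k$, and let $n_\pi(i)$ be the index of a codeword nearest to $\pi x_i$. Put $B=\lceil2wb/\alpha\rceil$. Call $i$ *active* for $\pi$ if $f(\pi x_i)>0$. Call an active $i$ *light* if fewer than $k/B$ active indices share the value $n_\pi(i)$. The other active indices use at most $B$ codewords.

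Choose $\pi_1,\pi_2,\dots$ greedily, requiring that $\pi_j$ have at least $\alpha k$ light indices $i$ with
$$n_{\pi_j}(i)\notin\{n_{\pi_1}(i),\dots,n_{\pi_{j-1}}(i)\}.$$
We claim that fewer than $b$ permutations are chosen.

Otherwise, draw $i_1,\dots,i_w$ independently and uniformly from $[k]$. Let $E_0$ contain the pairs $(a,j)\in[w]\times[b]$ for which $i_a$ is such an index for $\pi_j$. Then $\mathbb E|E_0|\ge\alpha wb$. Two pairs in $E_0$ with the same $a$ have different codeword indices. By lightness, two given pairs with different $a$ lie in $E_0$ and share a codeword index with probability at most $1/B$. So the expected number of collisions is at most $(wb)^2/(2B)\le\alpha wb/4$. Deleting one pair from each collision leaves, for some outcome, a set that contradicts (P2).

Let $\pi_1,\dots,\pi_{b'}$ be the permutations chosen. For every $\pi$, all but $\alpha k$ indices $i$ then satisfy
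$$f(\pi x_i)=\max\Big\{\max_{j\le b'}\phi\big(\Delta(\pi x_i,c_{n_{\pi_j}(i)})\big),\ \max_{z\in Z_\pi}\phi(\Delta(x_i,z))\Big\}. \tag{8}$$
Here $Z_\pi$ consists of the preimages under $\pi$ of the at most $B$ codewords above, and an empty maximum is zero.

For $W\subseteq\mathbb R^k$, let $\mathrm{Rad}(W)=\mathbb E\sup_{v\in W}k^{-1}\sum_i\sigma_iv_i$, with independent uniform signs $\sigma_i$. We use three standard facts [23, Ch. 26]:

- $\mathrm{Rad}$ is unchanged by taking convex hulls.
- Coordinatewise $K$-Lipschitz maps multiply it by at most $K$.
- $\mathrm{Rad}(W)\le\sqrt{2\log|W|/k}$ for finite $W\subseteq[0,1]^k$.

Since $\max(v,v')=(v+v'+|v-v'|)/2$, it follows that $\mathrm{Rad}$ is subadditive under coordinatewise maxima.

For fixed $j$, the vector $(\Delta(\pi x_i,c_{n_{\pi_j}(i)}))_i$ lies in the convex hull of $d^2$ binary vectors, one for each pair of coordinates. So each of the first $b'$ terms of (8) has complexity at most $(2/\delta)\sqrt{\log d/k}$.

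For the last term we use the perceptron covering argument [27]. Write $\Delta(x,z)=(1-\langle\tilde x,\tilde z\rangle)/2$, with unit vectors $\tilde x=(2x-\mathbf 1)/\sqrt d$. Start from $v=0$. While some $i$ has $|\langle\tilde x_i,\tilde z-v\rangle|>\alpha\delta$, add $\pm\alpha\delta\tilde x_i$ to $v$, with the sign of this inner product. Each step decreases $\|\tilde z-v\|_2^2$ by at least $(\alpha\delta)^2$. Hence at most $(2k+1)^{1/(\alpha\delta)^2}$ final vectors can occur. The last term of (8) therefore has an $\alpha$-net in the maximum norm of log-size $O(B\log k/(\alpha\delta)^2)$.

Since $B=O_{q,\epsilon}(\log d)$, we conclude that
$$\mathrm{Rad}\{(f(\pi x_i))_i:\pi\}\le2\alpha+O_{q,\epsilon}\Big(\sqrt{\log d\cdot\log k/k}\Big)\le3\alpha,$$
if $c$ is small enough.

The loss of $f\circ\pi$ is $y+(1-2y)f(\pi x)$, which has the same complexity. The loss of $1-f\circ\pi$ is one minus that loss, and has the same absolute deviation from its mean. By symmetrization, each expected one-sided supremum of the deviation over $\pi$ is at most $6\alpha$. Centering at one fixed model gives
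$$\mathbb E\|\hat R_S-R_{\mathcal D}\|_\infty\le12\alpha+k^{-1/2}\le\epsilon$$
for large $k$. This proves Theorem 2.

**Proposition 1.** For the first claim, the proof of part (b) used only the models $f$ and $1-f$. For the second, take parity and its complement on $\{0,1\}^d$, with uniform $x$ and targets given by either model. The two laws of an incomplete labeled instance are at total variation distance $q^d$, and the same argument applies. ∎

### A.4 Proof of Theorem 3

We apply Section A.1 with the normalized $\ell_1$ norm, for which the loss has modulus $\omega(u)=Lu^{1/s}$. Set
$$r=2k,\quad\eta=\tfrac15(\epsilon/4L)^s,\quad b=\lceil1/\eta\rceil,\quad n_1=\lceil4r/q\rceil,\quad n_0=\lceil2n_1\log b/\eta^2\rceil .$$
For a suitable $C$, the hypotheses give $m\ge2n_0/\epsilon$ and $d\ge(b+1)^{n_0+1}/(q\eta^2)$.

Given the anchors, the hot deck defines a coupling $(x,t,y)$. Let $\mu$ and $\mu'$ be the empirical laws, on $[b]^r$, of the binned columns of $U_0$ and $U_k$. Let $W$ be the transport distance for the normalized Hamming metric on $[b]^r$. Optimal transport between two lists of $d$ equally weighted points is attained by a permutation. Hence
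$$\mathrm{dist}(U_0,U_k)\le\eta+W(\mu,\mu').$$
We show that $\mathbb EW(\mu,\mu')\le4\eta$.

**Step 1: within a group, rows are nearly independent.** This is a version of the pinning lemma [19, 21] for incomplete anchors. Let $J$ be a uniform feature, $Z_n$ its group with respect to $n$ anchors, and $\beta_i$ the bin of entry $J$ of a fresh complete instance $x_i$. Define
$$h_i(n)=\mathbb E\,H(\beta_0\mid Z_n,\beta_1,\dots,\beta_i).$$
The entropy is over $J$, and the expectation is over the data and masks. These numbers lie in $[0,\log b]$ and are non-increasing in $i$ and $n$.

Add $n_1$ anchors, and let $O$ be the set of those that are observed at $J$. The new group is determined by, and determines, $Z_n$, $O$ and the bins on $O$. Averaging over the new masks, instead of conditioning on all of them, can only increase the conditional entropy. After this averaging, $O$ is independent of $J$ and of the data. Therefore
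$$h_0(n+n_1)\le\mathbb E\,h_{|O|}(n)\le\tfrac12\big(h_0(n)+h_r(n)\big),$$
because $|O|\sim\mathrm{Bin}(n_1,q)$ is at least $r$ with probability at least $1/2$.

For each $i\le r$, it follows that
$$\mathbb E\,I(\beta_i;\beta_1,\dots,\beta_{i-1}\mid Z_n)=h_0(n)-h_{i-1}(n)\le2\big(h_0(n)-h_0(n+n_1)\big).$$
Averaging over $n<n_0$ and telescoping bounds this by $2n_1\log b/n_0\le\eta^2$.

**Step 2: resampling changes the column law little.** Given $Z_n$, construct $\tilde\beta_1,\dots,\tilde\beta_r$ by Marton's sequential coupling [17]. At step $i$, couple the law of $\beta_i$ given $(Z_n,\beta_1,\dots,\beta_{i-1})$ maximally with its law given $Z_n$ alone. The $\tilde\beta_i$ are then independent given $Z_n$, with the same conditional marginals as the $\beta_i$. By Pinsker's inequality and Step 1, $\beta_i\ne\tilde\beta_i$ with overall probability at most $\eta$.

Now replace each of the first $k$ coordinates, independently with probability $1-q$, by a fresh draw from its law given $Z_n$. This operation preserves the law of $\tilde\beta$. Applied to $\beta$ and $\tilde\beta$ with common randomness, it does not increase their distance. So the law $\bar\mu$ of the resampled $\beta$ satisfies $\mathbb EW(\mu,\bar\mu)\le2\eta$.

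**Step 3: sampling errors.** Consider an ideal hot deck that draws its donors from the whole group, including the missing entries. Given the anchors and the complete rows, its binned columns are independent, with average law $\bar\mu$. Their empirical law is thus within expected total variation distance $\sqrt{b^r/d}\le\eta$ of $\bar\mu$.

Next, fix a row and a group of size $D$, of which $D'$ entries are observed. Given $D'$, the expected total variation distance between the real and ideal laws of the donor's bin is at most $\sqrt{b/(D'+1)}$. This also holds when $D'=0$. Since $\mathbb E[1/(D'+1)]\le1/(qD)$, the expected distance is at most $\sqrt{b/(qD)}$.

There are at most $(b+1)^{n_0}$ groups. By the Cauchy–Schwarz inequality, the real and ideal hot decks can be coupled so that the expected fraction of entries in different bins is at most $\sqrt{b(b+1)^{n_0}/(qd)}\le\eta$. Together with Step 2, this proves $\mathbb EW(\mu,\mu')\le4\eta$.

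**Conclusion.** Averaged over the anchors, $\xi_k$ is at most $5\eta$. Lemma 1(ii) and Jensen's inequality give
$$\mathbb E\|R_{\mathcal D'}-R_{\mathcal D}\|_\infty\le2\epsilon+2\omega(5\eta)=5\epsilon/2 .$$
Given the anchors, the last $m-n_0\ge k$ imputed instances are independent draws from $\mathcal D'$. Uniform convergence therefore gives $\mathbb E\|\hat R_T-R_{\mathcal D'}\|_\infty\le\epsilon+n_0/m\le3\epsilon/2$. Adding the two bounds completes the proof. ∎

## References

1. Andridge, R.R., Little, R.J.A.: A review of hot deck imputation for survey non-response. International Statistical Review **78**(1), 40–64 (2010)
2. Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E.: Near-optimal rate of consistency for linear models with missing values. In: ICML (2022)
3. Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E.: Naive imputation implicitly regularizes high-dimensional linear models. In: ICML (2023)
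4. Basteri, A., Ciliberto, C., Rudi, A.: Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767 (2026)
5. Biau, G., Devroye, L., Lugosi, G.: On the performance of clustering in Hilbert spaces. IEEE Transactions on Information Theory **54**(2), 781–790 (2008)
6. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics **6**(1), 1–8 (1956)
7. Borgs, C., Chayes, J.T., Lovász, L., Sós, V.T., Vesztergombi, K.: Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing. Advances in Mathematics **219**(6), 1801–1851 (2008)
8. Bullins, B., Hazan, E., Koren, T.: The limits of learning with missing data. In: NIPS (2016)
9. Campagner, A.: Missing but not missed: On learnability under imputation. In: ECML PKDD (2025)
10. Chakraborty, S., Fischer, E., Ghosh, A., Levi, A., Mishra, G., Sen, S.: Testing vs estimation for index-invariant properties in the huge object model. arXiv:2412.02235 (2024)
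11. Choudhury, J.R., Verchand, K.A., Samworth, R.J., Pananjady, A.: Assumption-lean logistic regression with missing covariates. arXiv:2610.07292 (2026)
12. Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A.: Restriction access. In: ITCS (2012)
13. Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: COLT (2018)
14. Josse, J., Chen, J.M., Prost, N., Varoquaux, G., Scornet, E.: On the consistency of supervised learning with missing values. Statistical Papers **65**(9), 5447–5479 (2024)
15. Kou, Y., Wang, Y., Meka, R.: Learning with erasures. arXiv:2612.39885
16. Le Morvan, M., Josse, J., Scornet, E., Varoquaux, G.: What's a good imputation to predict with missing values? In: NeurIPS (2021)
17. Marton, K.: A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory **32**(3), 445–446 (1986)
18. Michael, L.: Partial observability and learnability. Artificial Intelligence **174**(11), 639–669 (2010)
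19. Montanari, A.: Estimating random variables from random sparse observations. European Transactions on Telecommunications **19**(4), 385–403 (2008)
20. Näf, J., Scornet, E., Josse, J.: What is a good imputation under MAR missingness? arXiv:2403.19196 (2024)
21. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
22. Sarwar, B., Karypis, G., Konstan, J., Riedl, J.: Item-based collaborative filtering recommendation algorithms. In: WWW (2001)
23. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
24. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. Journal of Machine Learning Research **11**, 2635–2670 (2010)
25. Wyner, A.D.: The wire-tap channel. Bell System Technical Journal **54**(8), 1355–1387 (1975)
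26. Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics **13**(2), 768–774 (1985)
27. Zhang, T.: Covering number bounds of certain regularized linear function classes. Journal of Machine Learning Research **2**, 527–550 (2002)
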